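# DENSE QUADRATIC MINIMAX AT THE COST OF A BOUNDED NUMBER OF NEWTON STEPS PER DIGIT

Claude

*Autonomous unpublished manuscript*

**Abstract** We present a deterministic multipliers method for minimizing the maximum of $m$ convex quadratic functions of $n$ variables whose Hessians have a positive definite sum. Starting with the first one, every update of the Lagrange multipliers halves a bound on the primal-dual gap. An update costs two matrix inversions and $O(mn^2)$ further operations in exact arithmetic.

For dense data this is the cost of one Newton step, up to a factor that does not depend on $m$, $n$ or the coefficients. The classical interior point bound is larger by a factor $\sqrt m$. No second order optimality condition is needed.

The same cost per digit holds for general convex quadratically constrained problems, given a bound on the norm of a solution and allowing an $\varepsilon$-violation of the constraints. For $m\ge n$ the cost per digit is linear in the number of coefficients.

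## 1. INTRODUCTION

We consider the discrete minimax problem

$$F^*=\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\max_{1\le i\le m}f_i(x),\qquad f_i(x)=\tfrac12(Q_ix,x)+(q_i,x)+c_i, \tag{1}$$

where the $Q_i$ are dense symmetric positive semidefinite matrices.

Problem (1) is the main test problem for the Nonlinear Rescaling (NR) method in [Polyak, Griva and Sobieszczanski-Sobieski, 2001]. Two observations were reported there. After an initial phase, each Lagrange multipliers update needed a single Newton step (the "hot start"). Also, the total number of Newton steps hardly changed with $m$ and $n$. We ask whether some method guarantees this amount of work on every instance, and from the start.

A Newton step for (1) makes a pass over the data and factors one matrix. We take its cost

$$\mathcal N(m,n)=mn^2+\mathrm{Inv}(n)$$

as the unit of work. Here $\mathrm{Inv}(n)\ge n^2$ bounds the number of operations used to invert a positive definite matrix of order at most $n+1$. It is $O(n^3)$ by elimination and $O(n^{2.38})$ by fast matrix multiplication.

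Path-following methods spend $O(\sqrt m\,\mathcal N)$ operations per digit (see [Jarre, 1990], [Goldfarb et al., 1991], [Nesterov and Nemirovskii, 1994]). Cutting plane methods make about $n$ passes over the data per digit [Jiang et al., 2020]. Weighted barriers replace the number of constraints by the number of variables under the square root (see [Lee and Sidford, 2019], [Song and Zhang, 2026]). Smaller powers of the dimension are known at the price of a power of $1/\varepsilon$ [Manoj and Patel, 2026]. For $m=n$, the best bound per digit known to us is $O(n^{3.5})$.

For linear constraints the extra square root was removed long ago by partial updating (see [Karmarkar, 1984], [Gonzaga, 1989], [Vaidya, 1990]). That line of work has since reached about the time of matrix multiplication (see [Cohen et al., 2019], [van den Brand, 2020], [arXiv:2612.24403, 2026]). Partial updating relies on each constraint contributing a matrix of rank one to the Hessian. A quadratic constraint may contribute a matrix of full rank. Moreover, for $m\ge n$, merely evaluating $F$ costs as much as a Newton step.

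Our main contribution is a method that finds a primal-dual pair with gap at most $\varepsilon$ in

$$O\bigl(\mathcal N(m,n)\,\ln(2+D/\varepsilon)\bigr) \tag{2}$$

operations, provided that $\sum Q_i\succ0$. Here $D$ is the spread of the values $f_i$ at the minimizer of $\sum f_i$, and the constant is absolute. For $m=n$ the cost per digit is $O(n^3)$, which is the order of the number of coefficients.

Three devices lead to (2).

1. The Classical Lagrangian with the current multipliers is added to the logarithmic barrier. As in the NR method, the multipliers keep the conditioning under control, so one inversion serves a whole stage.
2. Each $f_i$ is represented by a local model, which is renewed only when necessary. A tree of partial sums finds the models to be renewed without evaluating the other functions.
3. The models satisfy a secant equation, so their errors are of second order. This removes all logarithmic factors in $m$.

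Several ingredients have predecessors. Conjugate gradients were combined with partial updating for linearly constrained problems in [Nesterov and Nemirovskii, 1994]. Blockwise neighborhoods of the central path and updates on a dyadic schedule come from robust interior point methods (see [Lee et al., 2019], [Lee and Vempala, 2021]). Large changes of linear slacks are located by randomized sketches in [van den Brand et al., 2020], and trees of matrix sums are used for searching in [Song et al., 2022]. Secant equations define the primal-dual scalings of [Nesterov and Todd, 1997] and [Tunçel, 2001].

Our method is not the NR algorithm itself. Between two multipliers updates it takes $O(\sqrt m)$ cheap inner steps. It is their total cost, measured in Newton steps, that is independent of the size.

Section 2 contains the assumptions, and Section 3 the local model. The method is described in Section 4, and its convergence is proved in Section 5. Section 6 gives its realization and proves (2). Section 7 treats quadratically constrained problems. We end with some open questions.

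## 2. PROBLEM FORMULATION AND BASIC ASSUMPTIONS

We count arithmetic operations and comparisons of real numbers. All constants in $O(\cdot)$ are absolute. For $H\succeq0$ we write $\|h\|_H=(Hh,h)^{1/2}$.

Until Section 7 we assume that

$$Q_1+\dots+Q_m\succ0. \tag{3}$$

Then the minimum in (1) is attained. Individual functions may be affine, and nothing is assumed about the active set.

For $v\in\mathbb R^m_{++}$ let

$$|v|=\sum v_i,\quad Q(v)=\sum v_iQ_i,\quad L(x,v)=\sum v_if_i(x),\quad d(v)=\min_xL(x,v).$$

By (3), $Q(v)\succ0$. The function

$$G(v)=|v|F^*-d(v)$$

is nonnegative, convex and positively homogeneous. For $|\lambda|=1$ the primal-dual gap is $F(x)-d(\lambda)=F(x)-F^*+G(\lambda)$. Since $L$ is quadratic in $x$,

$$\|\nabla_xL(x,v)\|^2_{Q(v)^{-1}}=2\bigl(L(x,v)-d(v)\bigr)\le2|v|\bigl(F(x)-F^*\bigr)+2G(v). \tag{4}$$

The starting point and the initial spread are

$$x^0=\operatorname{argmin}\sum f_i(x),\qquad D=\max_if_i(x^0)-\min_if_i(x^0).$$

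If $D=0$, then $x^0$ and the uniform multipliers have zero gap. So we assume $D>0$.

We use one standard result (see [Saad, 2003]). Let $M\succ0$ and $c_1M\preceq K\preceq c_2M$ with $c_1>0$. Then the conjugate gradient method with preconditioner $M$, started at zero, finds in $O(\sqrt{c_2/c_1})$ iterations a vector $h$ with

$$\|Kh+b\|_{K^{-1}}\le\tfrac18\|b\|_{K^{-1}}. \tag{5}$$

An iteration takes one product with $K$, one with $M^{-1}$ and a fixed number of vector operations.

## 3. A LOCAL MODEL OF THE BARRIER

In this section we fix one function $f=f_i$ and omit the index. For $z=(x,t)\in\mathbb R^{n+1}$ let

$$\sigma(z)=t-f(x),\qquad\Omega=\{z:\sigma(z)>0\},\qquad\varphi(z)=-\ln\sigma(z).$$

Then $\nabla\varphi(z)=a(z)/\sigma(z)$, where $a(z)=(\nabla f(x),-1)$. The subscript $x$ denotes the first $n$ components of a vector.

The term $\varphi$ will be represented at $z$ by its gradient at a nearby point $y$. We measure the discrepancy by

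$$\Psi(z,y)=\varphi(z)-\varphi(y)-(\nabla\varphi(y),z-y).$$

For $z,y\in\Omega$ define

$$H(z,y)=\alpha\hat Q+\beta\,\bar a\bar a^T, \tag{6}$$

where

$$\hat Q=\operatorname{diag}(Q,0),\quad\alpha=\frac1{2\sigma(z)}+\frac1{2\sigma(y)},\quad\beta=\frac1{\sigma(z)\sigma(y)},\quad\bar a=\frac{a(z)+a(y)}2 .$$

Since $f$ is quadratic, $\sigma(y)-\sigma(z)=(\bar a,z-y)$ and $a(z)-a(y)=\hat Q(z-y)$. These identities give the secant equation

$$H(z,y)(z-y)=\nabla\varphi(z)-\nabla\varphi(y). \tag{7}$$

**Lemma 1** *There is an absolute rational constant $0<\delta\le1/5$ with the following property. Let $\bar z,\bar y\in\Omega$ satisfy $\Psi(\bar z,\bar y)\le\delta^2$, and put $H=H(\bar z,\bar y)$, $r=\bar z-\bar y$. Let $\|h\|_H\le\delta$, $0\le\theta\le\delta$ and*

$$z=\bar z+h,\qquad g=\nabla\varphi(\bar y)+H(h+\theta r).$$

*Then the following statements hold.*

1. *We have $z\in\Omega$, and $g=\nabla\varphi(y)$ for a point $y\in\Omega$ that can be computed in $O(n^2)$ operations.*

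2. *The values of $\sigma$ at $\bar z,\bar y,z,y$ differ by a factor of at most $2$. Moreover,*
$$H\preceq2H(z,y),\quad\|r\|_H\le1,\quad|(g,z-y)|\le1,\quad|(g,h')|\le2\|h'\|_H\ \text{ for all }h'.$$

3. *The new discrepancy satisfies*
$$\Psi(z,y)\le(1-\theta)\Psi(\bar z,\bar y)+2\|h\|_H^2. \tag{8}$$

*Proof.* Let $\bar\sigma=\sigma(\bar z)$. Give the point $\bar z+h'$ the coordinates

$$Ph'=(\xi,\zeta)=\bigl(\bar\sigma^{-1/2}Q^{1/2}h'_x,\ -\bar\sigma^{-1}(a(\bar z),h')\bigr).$$

The linear map $P$ is onto $\operatorname{range}Q\times\mathbb R$. In these coordinates $\sigma=\bar\sigma(1+\zeta-\frac12\|\xi\|^2)$. Up to a constant, $\varphi$ becomes

$$\varphi_0(\xi,\zeta)=-\ln\bigl(1+\zeta-\tfrac12\|\xi\|^2\bigr).$$

This function is strictly convex, with $\|\nabla\varphi_0(0)\|=1$ and $\nabla^2\varphi_0(0)=I$. On the ball of radius $1/2$ its third derivative is bounded by an absolute constant.

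Call a point *close* if its coordinates have norm $O(\delta)$. At close points $\sigma=(1+O(\delta))\bar\sigma$ and $\nabla^2\varphi_0=I+O(\delta)$. Take two close points, and let $\bar\xi$ be the mean of their $\xi$-coordinates. The quadratic form of their matrix (6) at $h'$ is

$$\alpha\bar\sigma\|\xi\|^2+\beta\bar\sigma^2\bigl(\zeta-(\bar\xi,\xi)\bigr)^2=(1+O(\delta))\|Ph'\|^2. \tag{9}$$

The derivative of $\Psi(\bar z,\bar z-\omega r)$ in $\omega$ is $\omega(\nabla^2\varphi(\bar z-\omega r)r,r)\ge0$. So this function increases on $[0,1]$, and near the origin it is at least $\frac14\|\omega Pr\|^2$. For small $\delta$ the bound $\Psi(\bar z,\bar y)\le\delta^2$ therefore forces $\|Pr\|\le2\delta$. Thus $\bar y$ is close, and by (9) so is $z$.

By (9) again, $g=P^T\tilde g$ with $\tilde g=\nabla\varphi_0(0)+O(\delta)$. Since $\nabla^2\varphi_0\succeq\frac12I$ on a ball of absolute radius, $\tilde g$ is the gradient of $\varphi_0$ at a close point. By strict convexity, every $y\in\Omega$ with $\nabla\varphi(y)=g$ has the coordinates of that point.

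One such $y$ is explicit. Take $\alpha,\beta,\bar a$ from $H(\bar z,\bar y)$, and put $h'=h+\theta r$, $c=\beta(\bar a,h')$ and $w=1/\sigma(\bar y)+c$. Then $w=-g_{n+1}>0$, and substitution shows that

$$y_x=\bar y_x+w^{-1}\bigl(\alpha h'_x+\tfrac12cr_x\bigr),\qquad y_{n+1}=f(y_x)+w^{-1}$$

has the gradient $g$. This proves statement 1. All four points are close, so statement 2 follows from (9) when $\delta$ is small.

For statement 3, apply twice the identity

$$\Psi(z,y)=\Psi(z,y')+\Psi(y',y)+(\nabla\varphi(y')-\nabla\varphi(y),z-y'),$$

first with $y'=\bar y$, and then to $\Psi(z,\bar y)$ with $y'=\bar z$. Using (7) we get

$$\Psi(z,y)=\Psi(\bar z,\bar y)+\Psi(z,\bar z)+\Psi(\bar y,y)+(Hr,h)-(H(h+\theta r),h+r).$$

Between close points, $\Psi$ is $\frac12+O(\delta)$ times the squared distance in coordinates. The definition of $g$ gives $\|P(y-\bar y)\|=(1+O(\delta))\|h+\theta r\|_H$. Hence, for small $\delta$,

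$$\Psi(z,\bar z)\le\|h\|_H^2,\qquad\Psi(\bar y,y)\le\|h+\theta r\|_H^2,\qquad\Psi(\bar z,\bar y)\le\tfrac23\|r\|_H^2 .$$

It follows that

$$\begin{aligned}\Psi(z,y)&\le\Psi(\bar z,\bar y)+\|h\|_H^2+\theta(Hr,h)-\theta(1-\theta)\|r\|_H^2\\&\le\Psi(\bar z,\bar y)+\tfrac32\|h\|_H^2-\theta\bigl(1-\tfrac32\theta\bigr)\|r\|_H^2 .\end{aligned}$$

Since $1-\frac32\theta\ge\frac23$, this gives (8). ∎

The point of (8) is that it has no term of first order in $h$.

## 4. THE MULTIPLIERS METHOD

The method approximately follows the minimizer in $z=(x,t)$ of

$$\eta t+L(x,v)+\sum_{i=1}^m\varphi_i(z)$$

while $\eta$ grows and the multipliers $v$ are updated.

Let $J\ge1$ be the least integer with $4^J\ge m$, and put

$$\gamma=2\cdot10^4\delta^{-2},\qquad\rho=\frac1{200\gamma},\qquad N=2^J\lceil256/\rho\rceil .$$

Thus $\gamma$ and $\rho$ are absolute constants, and $N=O(\sqrt m)$.

**Stages.** Step $k$ leads from $z^k=(x^k,t^k)$ at time $k$ to $z^{k+1}$ at time $k+1$. Stage $s$ consists of the steps $sN,\dots,sN+N-1$. During it $\eta$ doubles and the multipliers move from $u^s$ to $u^{s+1}$. For $k=sN+j$ with $0\le j\le N$ we set

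$$\eta_k=2^s(1+j/N)\eta_0,\qquad v^k=u^s+(j/N)^2(u^{s+1}-u^s),\qquad p_k(z)=\eta_kt+L(x,v^k).$$

**Models.** For each $i$ we store two points $z_i,y_i\in\Omega_i$, the matrix $H_i=H_i(z_i,y_i)$ and a number $\theta_i\ge0$. They define the affine map

$$g_i(z)=\nabla\varphi_i(y_i)+H_i\bigl(z-z_i+\theta_i(z_i-y_i)\bigr),$$

which takes the place of $\nabla\varphi_i(z)$.

To *renew* the index $i$ at time $k$, we find by Lemma 1 a point $y$ with $\nabla\varphi_i(y)=g_i(z^k)$. Then we set $z_i:=z^k$, $y_i:=y$, $\theta_i:=0$ and recompute $H_i$. A renewal does not change the vector $g_i(z^k)$.

**Tests.** A *window* of level $\ell\in\{0,\dots,J\}$ is a time interval $[j2^\ell,(j+1)2^\ell]$ with an integer $j\ge0$. Its threshold is

$$\tau_\ell=\rho\,(4/5)^{\min(\ell,\,J-\ell)}.$$

We also write $\tau_W$ for the threshold of a window $W$. Note that

$$\sum_\ell\tau_\ell\le10\rho,\qquad\sum_\ell\tau_\ell^2\le10\rho^2. \tag{10}$$

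Let a window of level $0<\ell<J$ end at time $k$. The index $i$ *fails* this window if

$$\|z^k-z^{k-2^\ell}\|_{H_i}>\tau_\ell,$$

where $H_i$ is taken before the renewals at time $k$. Otherwise it *passes*. By definition, every index passes the windows of level $0$ and fails those of level $J$.

Let $I(W)$ be the set of indices that fail $W$ or some window contained in $W$. Let $W_\ell(k)$ be the last window of level $\ell$ that ends at or before time $k$. If there is none, the corresponding set is empty. Put

$$\kappa_i^k=\gamma\sum_{\ell:\ i\in I(W_\ell(k))}2^{-\ell}\tau_\ell^2 .$$

The number $\kappa_i^k$ is added to $\theta_i$ at step $k$. So an index of $I(W)$ receives the total amount $\gamma\tau_W^2$, spread evenly over the next window of the same level.

**The exact Newton step.** At time $k$, after the renewals, define

$$E^k=\nabla p_k(z^k)+\sum g_i(z^k),\qquad A_k=\nabla^2p_k+\sum H_i,\qquad K_k=\nabla^2p_{k+1}+\sum H_i$$

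and

$$\hat z^k=(\hat x^k,\hat t^k)=z^k-A_k^{-1}E^k,\qquad w_i^k=-\bigl[g_i(\hat z^k)\bigr]_{n+1}. \tag{11}$$

The analysis uses (11) for all $k$. The method computes it once per stage.

**Algorithm**

*Start.* Put $S=D/\delta$, $\eta_0=m/S$ and $z^0=(x^0,F(x^0)+S)$. For all $i$ put $u_i^0=1/S$, $z_i=z^0$, $y_i=(x^0,f_i(x^0)+S)$ and $\theta_i=0$.

*For* $s=0,1,2,\dots$ do the following.

1. Compute (11) for $k=sN$ and update the multipliers by
$$u^{s+1}=\tfrac12(u^s+w^{sN}).$$
Output $\bar x^s=\hat x^{sN}$ and $\lambda^s=u^{s+1}/|u^{s+1}|$.

2. For $k=sN,\dots,sN+N-1$:

   (a) set $\theta_i:=\theta_i+\kappa_i^k$ for all $i$, and then $b^k=\nabla p_{k+1}(z^k)+\sum g_i(z^k)$;

   (b) find $h^k$ that satisfies (5) with $K=K_k$ and $b=b^k$, and set $z^{k+1}=z^k+h^k$;

   (c) renew every index that fails a window ending at time $k+1$.

## 5. CONVERGENCE OF THE METHOD

We first show that short steps keep all the models accurate and cause few renewals. Time $0$ counts as a renewal of every index.

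**Lemma 2** *Suppose that the steps $j<k$ have been made and $\|h^j\|_{K_j}\le\rho$ for all of them. Then up to time $k$ the following statements hold.*

1. *Every window $W$ of level $\ell$ has $|I(W)|\le\nu_\ell:=5\cdot4^\ell\rho^2/\tau_\ell^2$.*

2. *The current point $z$ satisfies $\|z-z_i\|_{H_i}\le50\rho$, and $\theta_i\le\delta$, for all $i$.*

3. *All renewals are well defined, and $\Psi_i(z_i,y_i)\le\delta^2$ for all $i$.*

*Proof.* 1. The claim is clear for $\ell=0$ and $\ell=J$. Let $0<\ell<J$. Let $W',W''$ be the halves of $W$, and let $h_W$ be the displacement of $z$ over $W$.

An index outside $I(W')\cup I(W'')$ is not renewed in the interior of $W$, so its matrix is the same at all steps of $W$. At each such step $j$, the sum of these matrices is at most $K_j$. The triangle inequality gives

$$\sum_{i\notin I(W')\cup I(W'')}\|h_W\|_{H_i}^2\le4^\ell\rho^2. \tag{12}$$

Hence at most $4^\ell\rho^2/\tau_\ell^2$ of these indices fail $W$. By induction on $\ell$, and since $\tau_{\ell-1}\ge\frac45\tau_\ell$,

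$$|I(W)|\le2\nu_{\ell-1}+4^\ell\rho^2/\tau_\ell^2\le\bigl(\tfrac{125}{32}+1\bigr)4^\ell\rho^2/\tau_\ell^2\le\nu_\ell. \tag{13}$$

2. Fix $i$. Let $k'<k''\le k$, where $i$ is renewed at $k'$ and at no time strictly between $k'$ and $k''$. Among the windows in $[k',k'']$ that $i$ passes, take the maximal ones. They tile $[k',k'']$. Over each tile $V$ the displacement has $H_i$-norm at most $\tau_V$. For level $0$ this holds because $\tau_0=\rho$.

A tile has level less than $J$, so it is a half of some window $W$, its parent. By maximality, either $W$ has $k'$ or $k''$ in its interior, or $W$ ends at $k''$ and $i$ fails it. So each level has at most two parents and at most four tiles.

Let $V$ be a tile with the largest threshold, and let $W$ be its parent. The thresholds $\tau_\ell\le\tau_V$ sum to at most $10\tau_V$. Therefore

$$\|z^{k''}-z^{k'}\|_{H_i}\le40\tau_V\le50\tau_W\le50\rho. \tag{14}$$

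Now let a window of level $\ell$ contribute to $\kappa_i^j$ for some $k'\le j<k''$. It ends after $k'-2^\ell$. It starts before $k'$, because $i$ is renewed after its start and not later than time $j$. Each level has at most two such windows. So (10) gives $\theta_i\le20\gamma\rho^2\le\delta$.

3. Let $0=k_0<k_1<\dots$ be the renewal times of $i$. Let $\psi_j$ be the value of $\Psi_i(z_i,y_i)$ after the renewal at $k_j$. Let $d_j$ and $\vartheta_j$ be the values of $\|z-z_i\|_{H_i}$ and $\theta_i$ just before the renewal at $k_{j+1}$. We claim that for all $j_1\le j_2$

$$\sum_{j=j_1}^{j_2}d_j^2\le5000\Bigl(\gamma^{-1}\sum_{j=j_1}^{j_2}\vartheta_j+20\rho^2\Bigr). \tag{15}$$

Assign to $[k_j,k_{j+1}]$ the window $W$ of (14), so that $d_j^2\le2500\tau_W^2$. Either $i$ fails $W$ or it is renewed in the interior of $W$. In both cases $i\in I(W)$. One half of $W$ lies in $[k_j,k_{j+1}]$, so no window is assigned more than twice.

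Every assigned window ends after $k_{j_1}$ and starts before $k_{j_2+1}$. If the next window of the same level ends by time $k_{j_2+1}$, then $W$ contributes its full amount $\gamma\tau_W^2$ to $\sum\vartheta_j$. On each level at most two assigned windows are not of this kind. Together with (10) this proves (15).

At the start $\psi_0=\omega-1-\ln\omega$, where $\omega=\sigma_i(z^0)/S\in[1,1+\delta]$. So $\psi_0\le\delta^2/2$.

Suppose that $\psi_j\le\delta^2$ for $j\le j_2$. By statement 2, Lemma 1 applies. The renewal at $k_{j_2+1}$ is therefore well defined, and

$$\psi_{j+1}\le(1-\vartheta_j)\psi_j+2d_j^2,\qquad j\le j_2 .$$

Let $j_1\le j_2$ be the last index with $\psi_{j_1}\le\delta^2/2$. We use this upper bound for $j=j_1$, and $\vartheta_j\psi_j\ge\vartheta_j\delta^2/2$ for $j_1<j\le j_2$. Then (15) and the choice of $\gamma$ and $\rho$ give

$$\psi_{j_2+1}\le\frac{\delta^2}2-\frac{\delta^2}2\sum_{j=j_1}^{j_2}\vartheta_j+2\sum_{j=j_1}^{j_2}d_j^2\le\frac{\delta^2}2+2\cdot10^5\rho^2\le\delta^2 .\qquad∎$$

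**Theorem 1** *Let (3) hold. Then the method is well defined, and for all $k$ and $s$ the following statements hold.*

1. *We have $w^k>0$, $|w^k|=\eta_k$, $\hat t^k>F(\hat x^k)$ and*
$$G(v^k+w^k)+\eta_k(\hat t^k-F^*)\le4m. \tag{16}$$

2. *We have $\|b^k\|_{K_k^{-1}}\le\rho/2$.*

3. *The vector $\lambda^s$ is positive, $|\lambda^s|=1$, and*
$$F(\bar x^s)-d(\lambda^s)\le4\delta^{-1}D\,2^{-s}.$$

*Proof.* We prove statements 1 and 2 by induction on $k$. Let $k=sN+j$ with $0\le j<N$, and assume both for all earlier times. By (5) the earlier steps satisfy the hypothesis of Lemma 2.

*The multipliers.* At the start $|u^0|=\eta_0$ and $G(u^0)\le mD/S\le2m$. If $|u^s|\le\eta_{sN}$ and statement 1 holds at time $sN$, then

$$u^{s+1}\ge\tfrac12u^s,\qquad|u^{s+1}|\le\eta_{sN},\qquad G(u^{s+1})\le2m. \tag{17}$$

By the convexity of $G$ we obtain $v^k>0$, $|v^k|\le\eta_{sN}$ and $G(v^k)\le2m$. For $j=0$ this uses only earlier stages, because $v^k=u^s$. The matrix $A_k$ is positive definite, since $Q(v^k)\succ0$ and each $H_i$ is positive semidefinite with a positive last diagonal entry.

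*The residual.* We have $E^0=0$ by the choice of $x^0$. For $k>0$ we have $E^k=b^{k-1}+K_{k-1}h^{k-1}$, and Lemma 1 gives $K_{k-1}\preceq2A_k$. Hence

$$\|E^k\|_{A_k^{-1}}\le\sqrt2\,\rho/16. \tag{18}$$

*Statement 1.* By (18), $\|\hat z^k-z^k\|_{H_i}\le\rho$ for all $i$. Since $52\rho\le\delta$, Lemma 2 shows that Lemma 1 applies to each of the points $z^k$, $\hat z^k$ and $2\hat z^k-z^k$. So they lie in every $\Omega_i$. Also $g_i(\hat z^k)=\nabla\varphi_i(\hat y_i)$ for some $\hat y_i\in\Omega_i$, and $w_i^k=1/\sigma_i(\hat y_i)>0$.

By (11),

$$\nabla p_k(\hat z^k)+\sum\nabla\varphi_i(\hat y_i)=0 .$$

The last component of this equation is $|w^k|=\eta_k$. For every $z=(x,t)$, the convexity of $f_i$ and Lemma 1 give

$$w_i^k\bigl(f_i(x)-t\bigr)\ge(\nabla\varphi_i(\hat y_i),z-\hat y_i)-1\ge(\nabla\varphi_i(\hat y_i),z-\hat z^k)-2 .$$

Add these inequalities to $p_k(z)\ge p_k(\hat z^k)+(\nabla p_k(\hat z^k),z-\hat z^k)$. The linear terms cancel, and we get

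$$L(x,v^k+w^k)\ge p_k(\hat z^k)-2m\ge\eta_k\hat t^k+d(v^k)-2m .$$

Minimizing over $x$ and using $G(v^k)\le2m$, we obtain (16). Now (17) is available for the current stage even if $j=0$.

*Statement 2.* We have

$$b^k=E^k+\sum\kappa_i^kH_i(z_i-y_i)+(\nabla p_{k+1}-\nabla p_k)(z^k).$$

We show that each of the three terms has norm at most $\rho/8$. Write $\|\cdot\|_*$ for $\|\cdot\|_{K_k^{-1}}$.

With $\omega=(j/N)^2$ we have $v^k=(1-\omega/2)u^s+(\omega/2)w^{sN}$, and similarly for $v^{k+1}$. Therefore

$$v^{k+1}\ge\tfrac12v^k,\qquad v^{k+1}\ge\tfrac12u^s,\qquad v^{k+1}\ge\Bigl(\frac{j+1}N\Bigr)^2u^{s+1}. \tag{19}$$

In particular $A_k\preceq2K_k$, so $\|E^k\|_*\le\rho/8$ by (18).

Since $\sum H_i\preceq K_k$ and $\|z_i-y_i\|_{H_i}\le1$, the Cauchy inequality bounds the norm of the second term by

$$\Bigl(\sum_i(\kappa_i^k)^2\Bigr)^{1/2}\le\gamma\sum_\ell2^{-\ell}\tau_\ell^2\sqrt{\nu_\ell}=\sqrt5\,\gamma\rho\sum_\ell\tau_\ell\le\frac\rho8 .$$

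We turn to the third term. The point $2\hat z^k-z^k$ lies in every $\Omega_i$, so $2\hat t^k-t^k\ge F^*$. Hence

$$F(x^k)-F^*\le t^k-F^*\le2(\hat t^k-F^*)\le8m/\eta_k .$$

By (4), $\|\nabla_xL(x^k,v)\|^2_{Q(v)^{-1}}\le20m$ for $v=u^s$, $u^{s+1}$ and $v^k$. Put $\nabla L(v)=(\nabla_xL(x^k,v),0)$. From $K_k\succeq\operatorname{diag}(Q(v^{k+1}),0)$ and (19) we get

$$\|\nabla L(u^s)\|_*\le\sqrt{40m},\qquad\|\nabla L(v^k)\|_*\le\sqrt{40m},\qquad\|\nabla L(u^{s+1})\|_*\le\frac{N\sqrt{20m}}{j+1}.$$

Let $e$ be the last coordinate vector. With the models taken before step (a),

$$\eta_ke=E^k-\nabla L(v^k)-\sum g_i(z^k).$$

Lemma 1 and the Cauchy inequality give $\|\sum g_i(z^k)\|_*\le2\sqrt m$. So $\|\eta_ke\|_*\le10\sqrt m$.

The third term equals

$$\frac{\eta_{sN}}N\,e+\frac{2j+1}{N^2}\bigl(\nabla L(u^{s+1})-\nabla L(u^s)\bigr).$$

Its norm is at most $(10+2\sqrt{20}+2\sqrt{40})\sqrt m/N\le32\sqrt m/N\le\rho/8$. This completes the induction.

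*Statement 3.* For $k=sN$ we have $|u^s+w^k|\ge\eta_k$. So (16) gives

$$F(\bar x^s)-d(\lambda^s)\le\hat t^k-F^*+\frac{G(u^s+w^k)}{\eta_k}\le\frac{4m}{2^s\eta_0}=\frac{4D}{\delta\,2^s}.\qquad∎$$

Next we show that the multipliers $u^s$ control the conditioning throughout stage $s$. Write $H_i=\alpha_i\hat Q_i+\beta_i\bar a_i\bar a_i^T$ as in (6). For a step $k$ of stage $s$ put

$$M_k=\operatorname{diag}(Q(u^s),0)+\sum\beta_i\bar a_i\bar a_i^T .$$

Within a stage, $M_k$ changes only through its terms of rank one.

**Proposition 1** *For every step $k$ we have $\frac12M_k\preceq K_k\preceq280m\,M_k$.*

*Proof.* The matrix $K_k$ is obtained from $M_k$ by replacing $u^s$ with $v^{k+1}+\alpha$, where $\alpha=(\alpha_1,\dots,\alpha_m)$. So the lower bound follows from (19).

Let $z'=(x',t')$ and $w'$ be given by (11) at time $(s-1)N$, or at time $0$ if $s=0$. Then $u^s\ge w'/2$; for $s=0$ we even have $u^0=w^0$. By Lemma 1, $w_i'\sigma_i(z')\ge1/2$. With (16) this gives

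$$u_i^s\,\sigma_i(z')\ge\tfrac14,\qquad t'-F^*\le8m/\eta_{sN}.$$

The vector $v=v^k+w^k$ has $|v|\le3\eta_{sN}$ and $G(v)\le4m$. Therefore

$$\sum v_i\sigma_i(z')=|v|t'-L(x',v)\le|v|(t'-F^*)+G(v)\le28m .$$

All terms on the left are positive, so $v^k+w^k\le112m\,u^s$.

For $k=sN$ this says that $u^{s+1}\le56m\,u^s$. Hence $v^{k+1}\le56m\,u^s$ throughout the stage. Finally, Lemma 1 gives $\alpha\le2w^k\le224m\,u^s$. ∎

## 6. NUMERICAL REALIZATION AND COMPLEXITY

A direct realization would examine all $m$ functions at each of the $N$ steps of a stage. We now avoid this.

**Theorem 2** *Let (3) hold. One stage can be carried out with two inversions of positive definite matrices of order $n+1$ and $O(mn^2)$ further operations. Consequently, for every $\varepsilon>0$, a point $x$ and multipliers $\lambda>0$ with $|\lambda|=1$ and $F(x)-d(\lambda)\le\varepsilon$ can be found deterministically in*

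$$O\bigl((mn^2+\mathrm{Inv}(n))\ln(2+D/\varepsilon)\bigr)$$

*operations.*

*Proof.* We keep a balanced binary tree of depth at most $2J$ whose leaves are the indices. A node $B$ stores the sum $H_B$ of the matrices $H_i$ at the leaves below it. The root stores $\sum H_i$.

*The start of a stage.* We compute (11) by inverting $A_{sN}$, and we also invert $M_{sN}$. We form the coefficients of $L(\cdot,u^s)$ and $L(\cdot,u^{s+1})$. Apart from the inversions this takes $O(mn^2)$ operations. Afterwards $\nabla p_{k+1}(z^k)$ and $K_k$ are available in $O(n^2)$ operations per step.

*The tests.* Let $W$ be a window of level $0<\ell<J$, with halves $W',W''$ and displacement $h_W$. Call a node $B$ *heavy* if $(H_Bh_W,h_W)>\tau_\ell^2$. The failing indices are exactly the heavy leaves. All ancestors of a heavy node are heavy, because $H_i\succeq0$. So we find all heavy nodes by descending from the root and examining the children of heavy nodes. Each examination takes $O(n^2)$ operations.

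Fix a depth. At most $2\nu_{\ell-1}$ nodes of this depth have a leaf in $I(W')\cup I(W'')$. By (12), at most $4^\ell\rho^2/\tau_\ell^2$ of the other nodes are heavy. By (13), the depth has at most $\nu_\ell$ heavy nodes.

The depths up to $2\ell$ contain fewer than $2\cdot4^\ell\le\nu_\ell$ nodes altogether. Thus there are $O((J-\ell+1)\nu_\ell)$ heavy nodes. For $\ell=J$ we treat all nodes as heavy, and the same bound holds.

*The renewals.* A renewal takes $O(n^2)$ operations by Lemma 1. It replaces one term of rank one in $M_k$. We first add the new term and then remove the old one, so the matrix stays positive definite. Two applications of the Sherman–Morrison formula then update $M_k^{-1}$ in $O(n^2)$ operations. The sums $H_B$ change only at heavy nodes, and we recompute them from the leaves upward.

*Step (a).* We store the vectors $H_i(z_i-y_i)$ and the sums

$$c=\sum\kappa_i^kH_i(z_i-y_i),\qquad g=\sum g_i(z^k).$$

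Step (a) adds $c$ to $g$, and step (b) adds $(\sum H_i)h^k$ to $g$. Renewals do not change $g$.

The $i$-th term of $c$ changes only when $i$ is renewed, or when a window $W$ with $i\in I(W)$ begins or ceases to contribute to $\kappa_i^k$. Each change takes $O(n)$ operations. Between these events $\theta_i$ is an affine function of time, so we evaluate it only when it is needed. The list $I(W)$ is obtained by merging $I(W')$, $I(W'')$ and the indices that fail $W$.

*The sum over the windows.* All the work connected with one window of level $\ell$ is $O((J-\ell+1)\nu_\ell n^2)$. A stage contains $O(2^{J-\ell})$ such windows, and $\nu_\ell\le5\cdot4^\ell(5/4)^{2(J-\ell)}$. With $j=J-\ell$, the total for a stage is

$$O\Bigl(4^Jn^2\sum_{j\ge0}(j+1)\bigl(\tfrac{25}{32}\bigr)^j\Bigr)=O(mn^2).$$

*Step (b).* We use conjugate gradients with the preconditioner $M_k$. By Proposition 1 they reach (5) in $O(\sqrt m)$ iterations of $O(n^2)$ operations each. A stage has $N=O(\sqrt m)$ steps, so the total is again $O(mn^2)$.

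This proves the bound for one stage. Computing $x^0$ and building the tree take $O(mn^2+\mathrm{Inv}(n))$ operations. By Theorem 1, $O(\ln(2+D/\varepsilon))$ stages suffice. ∎

The term $mn^2$ cannot be reduced by any deterministic method. To see this, let $n\ge2$ and let every $f_i$ equal $\frac12\|x\|^2-\sum_jx_j$. The solution is $(1,\dots,1)$. Now add $\frac12x_jx_l$, with $j\ne l$, to one of the functions. The coordinates $j$ and $l$ of the solution become $2/3$, and $D\le1/2$. By strong convexity the two problems have no common $0.01$-optimal point. So on the first problem a method must read each of the $mn(n-1)/2$ coefficients above the diagonals.

## 7. QUADRATICALLY CONSTRAINED PROBLEMS

We now drop assumption (3). Let $f_0,\dots,f_m$ be arbitrary convex quadratic or affine functions, and consider

$$\min\{f_0(x):\ f_i(x)\le0,\ i=1,\dots,m\}. \tag{20}$$

No constraint qualification is assumed. Problem (1) without (3) takes this form after one variable is added.

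**Theorem 3** *Let positive numbers $R$ and $V$ be given. Suppose that (20) has a solution $x^*$ with $\|x^*\|\le R$, and that $|f_i(x)|\le V$ for $\|x\|\le R$ and $i=0,\dots,m$. Then for $0<\varepsilon\le V$ a point $x$ with*

$$f_0(x)\le f_0(x^*)+\varepsilon,\qquad f_i(x)\le\varepsilon,\quad i=1,\dots,m,$$

*can be found deterministically in $O\bigl((mn^2+\mathrm{Inv}(n))\ln(2V/\varepsilon)\bigr)$ operations.*

*Proof.* Put $f_{m+1}(x)=V(\|x\|^2/R^2-1)$, $f_{m+2}=0$ and $\Lambda=2+3V/\varepsilon$. The functions

$$\tilde f_i(x)=f_0(x)+\frac{\varepsilon\|x\|^2}{2R^2}+\Lambda f_i(x),\qquad i=1,\dots,m+2,$$

satisfy (3). Their maximum at $x^*$ is at most $f_0(x^*)+\varepsilon/2$. Theorem 2 with accuracy $\varepsilon/2$ gives a point $x$ with

$$f_0(x)+\Lambda\pi\le f_0(x^*)+\varepsilon,\qquad\text{where }\pi=\max_{1\le i\le m+2}f_i(x)\ge0 .$$

Let $\omega(x)=\max(1,\|x\|/R)$. Restrict any $f_i$ to the line through $0$ and $x$. It is a convex polynomial of degree at most two, bounded by $V$ inside the ball. Hence

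$$-(2\omega-1)V\le f_i(x)\le O(\omega^2V). \tag{21}$$

Since $V(\omega-1)\le V(\omega^2-1)\le\pi$, we get $f_0(x)\ge-V-2\pi$. So $(\Lambda-2)\pi\le3V$, that is, $\pi\le\varepsilon$. The point $x$ is as required.

It remains to bound the initial spread. The mean of the $\tilde f_i$ at its minimizer $x^0$ is at most its value at $0$, which is at most $(1+\Lambda)V$. If $\omega=\omega(x^0)>1$, then (21) gives $\varepsilon\omega^2/2\le3\omega(1+\Lambda)V$. Thus $\omega=O(V^2/\varepsilon^2)$ in every case, and $D=O(\Lambda\omega^2V)=O(V^6/\varepsilon^5)$. Therefore $\ln(2+2D/\varepsilon)=O(\ln(2V/\varepsilon))$. ∎

## 8. CONCLUDING REMARKS

For dense quadratic minimax, the amount of work observed for the NR method can be guaranteed in the worst case, up to an absolute factor. Each multipliers update of our method costs a bounded number of Newton steps and halves the bound on the gap. This holds from the first update on, and also for degenerate problems.

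The result has limits. The constants were chosen for a short proof and are far too large for computation, and we report no numerical experiments. The analysis assumes exact arithmetic. If the $Q_i$ are sparse or of low rank, the bounds remain valid, but a Newton step may cost much less than $\mathcal N(m,n)$.

Three questions remain. The first is whether a similar bound holds in terms of the cost of a sparse Newton step. The second is whether it extends to general second order cone constraints, where our proof of Proposition 1 does not apply. The third concerns convex polynomials of higher degree. Their partial sums can still be stored in a tree, but we have no substitute for Lemma 1.
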